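# A Short Proof of a Corrected Convergence Bound for Teamwork Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Teamwork reinforcement learning (RL) divides the states of a decision process among agents who share a concave utility. Yu *et al.* (2022) solve it with a min-max augmented Lagrangian method. Their main theorem is an explicit $O(1/t)$ bound on the duality gap of the averaged iterates, assuming a smooth conjugate utility and finite primal and dual radii. We give a short proof based on one identity: the augmented Lagrangian is the ordinary Lagrangian plus half the squared norm of its dual gradient.

The original statement needs a correction, because it can fail for arbitrarily many initial iterations. With the original hypotheses and constant, and with the initial point measured in the proximal seminorm, we prove the bound at every iteration for dual variables within the given radius. We also prove it with no dual restriction at all sufficiently large iterations. The first version already gives an $O(1/t)$ guarantee for the policy of the averaged iterate.

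## 1 Introduction

Many cooperative control tasks split into regions, each run by a different agent. Yu *et al.* (2022) model such tasks as *teamwork RL* and reduce them to an affinely constrained min-max problem. Their augmented Lagrangian method (ALM) carries two quadratic terms, a penalty for the constraints and a consensus term for the utility. Their Theorem 1 states its convergence rate. The version of their paper that we consulted does not include a proof.

In this work, we treat the two quadratic terms as one. The dual update is then a gradient step on the ordinary Lagrangian, and a single differentiation shows that the primal update is a proximal step on the same function. Each step contributes one elementary inequality, and the two inequalities telescope.

The shortest earlier routes we know are the analysis of the predictor-corrector method (Loris and Verhoeven, 2011; Drori *et al.*, 2015; Dai and Yan, 2026) and the template of Lu and Yang (2023). Our two inequalities are the standard ones behind those proofs. What we simplify is the work around them: we need no predictor variable, operator inclusion or error matrix, and we never expand the gap into bilinear terms. Those results also bound the gap only over bounded sets of test points, whereas Yu *et al.* maximize over all dual variables. That last step needs its own argument and is false in general for small $t$.

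Our contributions, under the hypotheses of Yu *et al.*, are the following.

- We give a short, self-contained proof of their bound for every $t$, with the dual variable restricted to the ball of their radius $D_z$. We deduce the unrestricted bound, with the same constant, for all large $t$. In both, $x^0$ is measured in the seminorm that defines their radius $D_x$.
- We show by examples that neither the restriction to large $t$ nor this choice of seminorm can be dropped from the unrestricted bound.
- We obtain an $O(1/t)$ bound for the policy of the averaged iterate, without their full-support assumption. When the utility also has a Lipschitz gradient, the policy of the last iterate converges geometrically in value.

## 2 The Teamwork RL Problem

**Blocks and utility** A finite Markov decision process has kernel $P$, initial distribution $\Xi$ and discount factor $\theta\in(0,1)$. Its states are partitioned into blocks $\mathcal S_1,\dots,\mathcal S_N$. The team lead's controls count as actions, so $P$ includes the transitions between blocks. A policy $\pi$ with discounted occupancy measure $\mu^\pi$ has utility
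$$R(\pi)=\rho(C_1\mu^\pi_1,\dots,C_N\mu^\pi_N).$$
Here $\mu^\pi_i$ is the restriction to block $i$, the $C_i$ are given matrices, and $\rho$ is closed and concave. Thus $\rho(v)=\inf_z\{z^\top v-\rho^*(z)\}$, where $\rho^*$ is the concave conjugate.

**Local and coupling constraints** The variable $x=(\mu,\nu_{\rm in},\nu_{\rm out})$ consists of a measure $\mu$, inflows on the states that can be entered from another block, and copies of $\mu$ on the states from which a block can be left. The polyhedron $\mathcal X$ is defined by $\mu\ge0$ and
$$\sum_a\mu(s,a)=\theta\sum_{s'\in\mathcal S_i,\,a'}\mu(s',a')P(s|s',a')+\theta\nu_{\rm in}(s)+\Xi(s),\qquad s\in\mathcal S_i,$$
with absent variables read as zero. The system $Ax=b$ collects the coupling equations
$$\nu_{\rm out}(s,a)=\mu(s,a),\qquad \nu_{\rm in}(s)=\sum_{s'\notin\mathcal S_i,\,a'}\nu_{\rm out}(s',a')P(s|s',a')$$
on the outgoing and incoming states of each block $\mathcal S_i$, respectively. The points of $\mathcal F=\{x\in\mathcal X:Ax=b\}$ correspond exactly to the occupancy measures of policies.

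**Min-max form** With $Bx=(C_1\mu_1,\dots,C_N\mu_N)$, maximizing $R$ is the problem
$$\min_{x\in\mathcal F}\max_z\ f(x,z),\qquad f(x,z)=\rho^*(z)-z^\top Bx. \tag{1}$$

## 3 A Short Analysis of the Min-Max ALM

In this section $\mathcal X$ may be any closed convex subset of a Euclidean space, and $A,B,b$ are arbitrary.

### 3.1 The Method and Its Guarantee

Put $y=(\lambda,z)$. The ordinary and augmented Lagrangians are
$$\ell(x,y)=f(x,z)-\lambda^\top(Ax-b),$$
$$\mathcal L(x,y)=\ell(x,y)+\frac{\eta_1}{2}\|Ax-b\|^2+\frac{\eta_2}{2}\|Bx-\nabla\rho^*(z)\|^2 .$$
With $Q=\alpha I-\eta_1A^\top A$ and $\|x\|_Q^2=x^\top Qx$, the method of Yu *et al.* is
$$\begin{aligned}
x^{k+1}&\in\operatorname*{argmin}_{x\in\mathcal X}\ \mathcal L(x,y^k)+\tfrac12\|x-x^k\|_Q^2,\\
\lambda^{k+1}&=\lambda^k-\eta_1(Ax^{k+1}-b),\\
z^{k+1}&=z^k+\eta_2(\nabla\rho^*(z^k)-Bx^{k+1}).
\end{aligned}\tag{2}$$
A tilde denotes the average of iterates $1,\dots,t+1$, as in $\tilde x^t=\frac1{t+1}\sum_{k=0}^tx^{k+1}$. For $\gamma,r\ge0$, define
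$$G_t(\gamma,r)=\sup_{\|z\|\le r}f(\tilde x^t,z)-\inf_{x\in\mathcal F}f(x,\tilde z^t)+\gamma\|A\tilde x^t-b\|.$$

**Theorem 1** (Min-max sublinear convergence). *Let $\rho^*$ be concave with an $L^*$-Lipschitz gradient. Suppose that $\mathcal F\neq\emptyset$, that $f(x,\cdot)$ attains its maximum for each $x\in\mathcal F$, and that*
$$D_x=\sup_{x\in\mathcal F}\|x\|_Q,\qquad D_z=\sup\{\|z\|:\ z\in\operatorname{argmax}f(x,\cdot),\ x\in\mathcal F\}$$
*are finite. Run (2) with $\eta_1>0$, $0<\eta_2\le1/L^*$ and $\alpha\ge\eta_1\|A\|_2^2$, and set*
$$C(\gamma,r)=\frac{(\gamma+\|\lambda^0\|)^2}{\eta_1}+(D_x+\|x^0\|_Q)^2+\frac{(r+\|z^0\|)^2}{\eta_2}.$$

*(a) For all $t\ge0$, $\gamma\ge0$ and finite $r\ge0$, in particular for $r=D_z$,*
$$G_t(\gamma,r)\le\frac{C(\gamma,r)}{2(t+1)}.$$

*(b) There is a $t_0$ such that, for all $t\ge t_0$ and all $\gamma\ge0$,*
$$G_t(\gamma,\infty)\le\frac{C(\gamma,D_z)}{2(t+1)}.$$

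**Comparison with the original statement** These are the hypotheses of Yu *et al.*; nonemptiness and attainment are implicit in their definitions of $D_x$ and $D_z$. They assert (b) with $t_0=0$, and they write $\|x_0\|$ without a subscript. That assertion is false, so we do not prove it verbatim. Appendix A shows that $t_0$ can be forced to be arbitrarily large while $C(\gamma,D_z)$ stays fixed. It also shows that the Euclidean reading of $\|x_0\|$ can fail for every $t\ge1$.

Restricting $z$ to the ball of radius $D_z$ does not change $\max_z f(x,z)$ at any feasible $x$. Moreover, (a) gives the unrestricted bound whenever $f(\tilde x^t,\cdot)$ has a maximizer in that ball. This holds for every $t$ if the hypotheses on the maximizers are imposed on all of $\mathcal X$ instead of $\mathcal F$.

### 3.2 Proof of Theorem 1(a)

Give the dual space the inner product $\langle y,y'\rangle=\lambda^\top\lambda'/\eta_1+z^\top z'/\eta_2$, with norm $|\cdot|$. The gradient of $\ell(x,\cdot)$ for this inner product is $\nabla_y\ell=(\eta_1(b-Ax),\ \eta_2(\nabla\rho^*(z)-Bx))$. Hence
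$$\mathcal L=\ell+\tfrac12|\nabla_y\ell|^2,\qquad y^{+}=y^k+\nabla_y\ell(x^{+},y^k),$$
where $+$ abbreviates the index $k+1$. Fix $x\in\mathcal F$ and any $y$.

**The dual step** Let $g=\ell(x^+,\cdot)$ and $d=\nabla g(y^k)=y^+-y^k$. The function $g$ is concave, and it differs from $\rho^*(z)$ by a linear function. Since $L^*\le1/\eta_2$,
$$g(y)\le g(y^k)+\langle d,y-y^k\rangle,\qquad g(y^+)\ge g(y^k)+|d|^2-\tfrac1{2\eta_2}\|z^+-z^k\|^2 .$$
Subtract, and use $\|z^+-z^k\|^2/\eta_2=|d|^2-\eta_1\|Ax^+-b\|^2$:
$$2[\ell(x^+,y)-\ell(x^+,y^+)]\le|y-y^k|^2-|y-y^+|^2-\eta_1\|Ax^+-b\|^2. \tag{3}$$

**The primal step** Differentiating gives $\nabla_x\mathcal L(x^+,y^k)=-A^\top\lambda^+-B^\top z^+$, which is the gradient of the affine function $\ell(\cdot,y^+)$. The first-order optimality condition for $x^+$ therefore reads
$$\begin{aligned}2[\ell(x^+,y^+)-\ell(x,y^+)]&\le2(x^+-x^k)^\top Q(x-x^+)\\&=\|x-x^k\|_Q^2-\|x-x^+\|_Q^2-\|x^+-x^k\|_Q^2.\end{aligned} \tag{4}$$

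**Summation** Note that $Q\succeq0$, and put $s_k=\eta_1\|Ax^{k+1}-b\|^2+\|x^{k+1}-x^k\|_Q^2$. Add (3) and (4) over $k=0,\dots,t$. As $\ell$ is affine in $x$ and concave in $y$, Jensen's inequality gives
$$2(t+1)[\ell(\tilde x^t,y)-\ell(x,\tilde y^t)]+\sum_{k=0}^ts_k\le\|x-x^0\|_Q^2+|y-y^0|^2 .$$
Here $\ell(x,\tilde y^t)=f(x,\tilde z^t)$, because $Ax=b$. Taking the supremum over $x\in\mathcal F$, $\|\lambda\|\le\gamma$ and $\|z\|\le r$ yields
$$2(t+1)\,G_t(\gamma,r)+\sum_{k=0}^ts_k\le C(\gamma,r). \tag{5}$$
Since $s_k\ge0$, this proves (a). ∎

### 3.3 Proof of Theorem 1(b)

If every $x^{k+1}$ lies in $\mathcal F$, then so does $\tilde x^t$. In that case $G_t(\gamma,\infty)=G_t(\gamma,D_z)$, and (a) applies.

Otherwise some $x^{j+1}$ is infeasible, so $s_j>0$. This surplus in (5) lets us enlarge the ball. Choose $r>D_z$ with $C(\gamma,r)=C(\gamma,D_z)+s_j$; the choice does not depend on $\gamma$. Then
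$$2(t+1)G_t(\gamma,r)\le C(\gamma,D_z)\qquad\text{for }t\ge j.$$
It remains to show that, for large $t$, the function $f(\tilde x^t,\cdot)$ attains its supremum in the ball of radius $r$.

**The averages approach $\mathcal F$** Fix $\bar x\in\mathcal F$. Part (a) with radius $0$ gives
$$\gamma\|A\tilde x^t-b\|\le\frac{C(\gamma,0)}{2(t+1)}+\max_zf(\bar x,z)-\rho^*(0).$$
Taking $\gamma=\sqrt{t+1}$ shows that $A\tilde x^t\to b$.

An infeasible iterate exists, so $A\ne0$ and $\alpha>0$. Hence $\mathcal F$ is bounded, because $\alpha\|x\|^2\le D_x^2+\eta_1\|b\|^2$ on $\mathcal F$. The sequence $\tilde x^t$ is bounded too. If not, along a subsequence $\|\tilde x^t\|\to\infty$ and $\tilde x^t/\|\tilde x^t\|\to u$, with $\|u\|=1$ and $Au=0$. Since $\mathcal X$ is closed and convex, the ray $\bar x+\mathbb R_{\ge0}u$ would then lie in $\mathcal F$.

**The maximizers stay in the ball** Suppose that, for infinitely many $t$, some point outside the $r$-ball gives $f(\tilde x^t,\cdot)$ a larger value than every point inside it. Join that point by a segment to a maximizer over the $D_z$-ball. By concavity, the segment contains a point $\zeta^t$ with
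$$\|\zeta^t\|=r,\qquad f(\tilde x^t,\zeta^t)\ge f(\tilde x^t,z)\quad\text{whenever }\|z\|\le D_z .$$
A limit point $(x,\zeta)$ of $(\tilde x^t,\zeta^t)$ satisfies the same relations, and $x\in\mathcal F$. The $D_z$-ball contains a global maximizer of $f(x,\cdot)$, so $\zeta$ is also a global maximizer. This contradicts $\|\zeta\|=r>D_z$. ∎

## 4 Guarantees for the Team's Policy

We return to the teamwork problem. For $x\in\mathcal X$, let $m(s)=\sum_a\mu(s,a)$. Let $\pi[x]$ be the policy $\mu(s,a)/m(s)$, chosen arbitrarily where $m(s)=0$. Let $\hat x\in\mathcal F$ represent the true occupancy measure of $\pi=\pi[x]$.

**Rounding error** Let $P_\pi$ be the state transition matrix of $\pi$, and let $e=m-\theta P_\pi^\top m-\Xi$. By the constraints defining $\mathcal X$,
$$e(s)=\theta\Big(\nu_{\rm in}(s)-\sum_{s'\notin\mathcal S_i,\,a'}\mu(s',a')P(s|s',a')\Big),\qquad s\in\mathcal S_i .$$
This is a fixed linear function of $Ax-b$. The state marginal $m^\pi$ of $\mu^\pi$ satisfies $m-m^\pi=\theta P_\pi^\top(m-m^\pi)+e$, so
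$$\|\mu-\mu^\pi\|_1=\|m-m^\pi\|_1\le\frac{\|e\|_1}{1-\theta}.$$
Hence there is a constant $\kappa$, depending only on the model, such that
$$\|B(\hat x-x)\|\le\kappa\|Ax-b\|\qquad\text{for all }x\in\mathcal X. \tag{6}$$

**Theorem 2.** *Consider the teamwork problem under the hypotheses of Theorem 1, and let $\pi^*$ be an optimal policy.*

*(a) For every $t\ge0$,*
$$R(\pi^*)-R(\pi[\tilde x^t])+\|A\tilde x^t-b\|\le\frac{C(1+\kappa D_z,\,D_z)}{2(t+1)} .$$

*(b) If also $\rho$ is finite everywhere and has a Lipschitz gradient, then $R(\pi^*)-R(\pi[x^t])=O(q^t)$ for some $q<1$. In particular, this difference is $O(1/t)$.*

Part (b) gives Theorem 2 of Yu *et al.*, when their standing assumption that $\rho$ is smooth is read as a Lipschitz gradient. It is proved in Appendix C.

*Proof of (a).* Let $x^*\in\mathcal F$ represent $\pi^*$. Let $\hat x$ be the rounding of $\tilde x^t$, and let $\hat z$ maximize $f(\hat x,\cdot)$, so that $\|\hat z\|\le D_z$. We have $R(\pi[\tilde x^t])=-f(\hat x,\hat z)$ and $R(\pi^*)\le-f(x^*,\tilde z^t)$. By (6),
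$$R(\pi^*)-R(\pi[\tilde x^t])\le f(\tilde x^t,\hat z)-f(x^*,\tilde z^t)+\kappa D_z\|A\tilde x^t-b\| .$$
Add $\|A\tilde x^t-b\|$ to both sides and apply Theorem 1(a). ∎

## 5 Conclusion and Discussion

Once the penalty and consensus terms are read as one squared gradient, the rate of the min-max ALM follows from the two inequalities (3) and (4). The proof of Theorem 1 uses neither the block structure nor the existence of an optimal multiplier. The restricted bound holds at every iteration and is all that the averaged policy needs. The unrestricted bound holds with the same constant after an initial phase, whose length cannot be bounded in terms of that constant.

# Appendix

**Roadmap:** Appendix A shows why the original statement must be corrected. Appendix B discusses earlier work. Appendix C proves Theorem 2(b). The proof of Theorem 1 depends on none of them.

## A Counterexamples

In all three examples, $\eta_1=\eta_2=\gamma=L^*=1$, $\lambda^0=0$, $z^0=0$ and $0<\varepsilon\le1$.

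**The initial phase can be arbitrarily long** Take $\mathcal X=[0,\infty)$, $A=B=1$, $b=0$, $\rho^*(z)=-\varepsilon z^2/2$, $\alpha=4$ and $x^0=1$. Then $Q=3$, $\mathcal F=\{0\}$, $D_x=D_z=0$ and $C(1,D_z)=4$.

The first iterate minimizes $x^2+\frac32(x-1)^2$, so $x^1=3/5$. All iterates are nonnegative, so $\tilde x^t\ge3/(5(t+1))$. Since $f(0,\cdot)\le0$,
$$G_t(1,\infty)\ge\frac{(\tilde x^t)^2}{2\varepsilon}\ge\frac{9}{50\,\varepsilon\,(t+1)^2}.$$
This exceeds the claimed bound $2/(t+1)$ whenever $t+1<9/(100\varepsilon)$. Reading $\|x^0\|$ as a Euclidean norm only makes the claimed bound smaller.

**The seminorm is needed** Keep the same data but set $B=0$. Then $z^k=0$ for all $k$, and $x^{k+1}=\max\{0,(\lambda^k+3x^k)/4\}$. Thus $x^1=3/4$, $\lambda^1=-3/4$ and $x^2=3/8$. For every $t\ge1$ and every $r$,
$$G_t(1,r)=\tilde x^t\ge\frac{9}{8(t+1)} .$$
With the Euclidean norm of $x^0$, the claimed bound would be $1/(t+1)$.

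**Failure on a teamwork instance** Take two states that swap deterministically under a single action, each forming its own block. Let $\theta=\frac12$, $\Xi=(\frac12,\frac12)$ and $C_i=1$. Let $\rho(v)=-\|v-\mathbf 1\|^2/(2\varepsilon)$, so that $\rho^*(z)=\mathbf 1^\top z-\varepsilon\|z\|^2/2$.

The local constraints are $\mu_i=(\nu_{{\rm in},i}+1)/2\ge0$. The coupling equations are $\nu_{{\rm out},i}=\mu_i$ and $\nu_{{\rm in},i}=\nu_{{\rm out},3-i}$. Hence $b=0$, $\|A\|_2^2=3$, and $\mathcal F$ consists of the all-ones vector in $\mathbb R^6$. With $\alpha=3$ and $x^0=0$, we get $D_x^2=18$ and $D_z=0$. The claimed bound at $t=0$ is therefore $19/2$.

The first iterate minimizes $\frac32\|x\|^2+\frac12\|\mu-\mathbf 1\|^2$ over $\mathcal X$, which gives $\mu_1=\mu_2=7/16$. Hence $G_0(1,\infty)\ge81/(256\varepsilon)$, and this exceeds $19/2$ for $\varepsilon=1/100$.

## B Related Work

**Predictor-Corrector Methods** With the roles of the two variables exchanged, (2) is a preconditioned form of the method of Loris and Verhoeven (2011) and Drori *et al.* (2015). The predictor is $y^k+\nabla_y\ell(x^k,y^k)$, and the metric on $x$ is $\alpha I+\eta_2B^\top B$. These papers are the closest earlier work, and Theorem 1(a) is the analogue of their ergodic bounds. Combining a smooth-step inequality with a proximal inequality, as in (3) and (4), follows their pattern. Dai and Yan (2026) extend such bounds to larger step sizes.

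**Proximal Point Viewpoints** The gradient identity used for (4) extends the classical one for the method of multipliers (Rockafellar, 1976). Lu and Yang (2023) give a short ergodic proof for methods that can be written as exact or linearized proximal point iterations. Adding a squared gradient to the objective is the idea of consensus optimization (Mescheder *et al.*, 2017), which Yu *et al.* cite for their second quadratic term.

**Restricted and Unrestricted Gaps** Restricting a gap to bounded sets, and maximizing over $\|\lambda\|\le\gamma$ to obtain a feasibility term, are standard; see Jiang and Vandenberghe (2022, Section 2.3). Zhang *et al.* (2021) use the same penalized gap for affinely constrained min-max problems on compact domains. Chambolle and Pock (2016) note that a restricted bound becomes a global one when the maximizers stay bounded. In Section 3.3, the surplus $s_j$ is what preserves the exact constant.

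**Rounding and Error Bounds** Estimates like (6) are familiar from dual linear programming methods for Markov decision processes; see Abbasi-Yadkori *et al.* (2019). Appendix C follows the error-bound approach to linear convergence of Luo and Tseng (1993).

## C The Last Iterate

We use the following result of Robinson (1981). Let $\Psi$ be a set-valued map between Euclidean spaces whose graph is a finite union of polyhedra, with $\Psi^{-1}(0)\ne\emptyset$. Then there are $c,\delta>0$ such that $\operatorname{dist}(w,\Psi^{-1}(0))\le c\|p\|$ whenever $p\in\Psi(w)$ and $\|p\|\le\delta$.

*Proof of Theorem 2(b).* Let $\nabla\rho$ be $L$-Lipschitz, so that $\rho^*$ is $1/L$-strongly concave. Let $x^*\in\mathcal F$ be optimal, and put $v^*=Bx^*$ and $z^*=\nabla\rho(v^*)$. Then $\nabla\rho^*(z^*)=v^*$. With $N_{\mathcal X}$ the normal cone, empty outside $\mathcal X$, define
$$\Psi(x,\lambda)=\big(N_{\mathcal X}(x)-A^\top\lambda-B^\top z^*\big)\times\{Ax-b\}\times\{Bx-v^*\}.$$
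Since $\mathcal X$ is a polyhedron, the graph of $\Psi$ is a finite union of polyhedra. The set $W=\Psi^{-1}(0)$ is nonempty, by the Karush–Kuhn–Tucker conditions at $x^*$ for linear constraints.

**Descent** For $(x,\lambda)\in W$ and $y=(\lambda,z^*)$, the point $x$ minimizes $\ell(\cdot,y)$ on $\mathcal X$, and $z^*$ maximizes $f(x,\cdot)$. Therefore
$$\ell(x^{k+1},y)-\ell(x,y^{k+1})\ge f(x,z^*)-f(x,z^{k+1})\ge\frac{\|z^{k+1}-z^*\|^2}{2L}.$$
Let $E_k$ be the infimum of $\|x-x^k\|_Q^2+|y-y^k|^2$ over these pairs $(x,y)$. Adding (3) and (4) and taking infima gives
$$s_k+\|z^{k+1}-z^*\|^2/L\le E_k-E_{k+1}. \tag{7}$$

**Residual** By the optimality condition for $x^{k+1}$ and the $z$-update, $\Psi(x^{k+1},\lambda^{k+1})$ contains
$$p_k=\Big(B^\top(z^{k+1}-z^*)-Q(x^{k+1}-x^k),\ \ Ax^{k+1}-b,\ \ \nabla\rho^*(z^k)-\nabla\rho^*(z^*)+\tfrac{z^k-z^{k+1}}{\eta_2}\Big).$$
Use $\|Qu\|^2\le\|Q\|_2\|u\|_Q^2$, the Lipschitz continuity of $\nabla\rho^*$, and (7) at $k-1$ and $k$. For some constant $c_1$ and all $k\ge1$, this gives
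$$\|p_k\|^2+\|z^{k+1}-z^*\|^2\le c_1(E_{k-1}-E_{k+1}). \tag{8}$$
The sequence $E_k$ is nonnegative and nonincreasing, so $p_k\to0$. Robinson's bound and (8) then give a constant $c_2$ with $E_{k+1}\le c_2(E_{k-1}-E_{k+1})$ for all large $k$. Thus $E_k$ decays geometrically, and by (8) so does $\|p_k\|$.

**Policy value** Let $\hat x$ be the rounding of $x^{k+1}$. The last two components of $p_k$ are $Ax^{k+1}-b$ and $Bx^{k+1}-v^*$, so (6) gives $\|B\hat x-v^*\|\le(1+\kappa)\|p_k\|$. The vector $\nabla\rho(B\hat x)$ maximizes $f(\hat x,\cdot)$, so its norm is at most $D_z$. By concavity,
$$R(\pi^*)-R(\pi[x^{k+1}])\le\nabla\rho(B\hat x)^\top(v^*-B\hat x)\le D_z(1+\kappa)\|p_k\|,$$
which decays geometrically. ∎
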